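# Failure Exponents for Submodular Maximization under Persistent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how reliably a monotone submodular function on $n$ elements can be maximized under a cardinality constraint $k$ when each of its values is multiplied, once and for all, by an independent random variable. Hassidim and Singer obtain an approximation arbitrarily close to $1-1/e$ with probability $1-o(1)$ for $k\ge3$. We determine how small this $o(1)$ can be made. Suppose the noise has a positive continuous density on $[0,\infty)$ that decays like $e^{-ax^\alpha}$, where $\alpha\ge1$. For $k$ between a large constant and $o(\log n)$, the smallest possible probability of missing a fixed ratio $\rho$ is
$$n^{-(\theta/\rho^\alpha\pm\epsilon)k}\cdot e^{-\Theta(2^k)}.$$
Here $\theta=1-\rho$ with unlimited queries and $\rho<1$, and $\theta=1+\ln(1-\rho)$ with polynomially many queries and $\rho<1-1/e$. The lower bound for unlimited queries holds for every $k$. In particular, for constant $k$ and such noise, no algorithm achieves any constant approximation with superpolynomially small failure probability.

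## 1 Introduction

This paper is about the confidence with which approximately submodular functions can be optimized. We work in the model of Hassidim and Singer [HS17, HS18]. There is a non-negative monotone submodular function $f$ on a ground set $N$ of size $n$. An algorithm may query $\tilde f(S)=\xi_Sf(S)$, where the multipliers $\xi_S$ are i.i.d. samples from a distribution $\mathcal D$. The noise is *persistent*: repeating a query repeats the answer.

The algorithm returns a set $S$ with $|S|\le k$. It *fails* at ratio $\rho$ if $f(S)<\rho\,\mathtt{OPT}$, where $\mathtt{OPT}=\max_{|R|\le k}f(R)$. Its *failure probability* is the probability of this event, over the noise and its own coins, in the worst case over $f$.

With an exact oracle, one can reduce the failure probability by repeating the algorithm and keeping the best solution. Under persistent noise all repetitions see the same multipliers, and there is no exact way to compare their outputs. The known guarantees are correspondingly modest:

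- **Constant cardinality.** The algorithm of [HS18] approaches the ratio $1-1/k$ with failure probability at most $6/\log n$;
- **Small cardinality.** For ratio $1-1/e-\epsilon$ and $k\in\mathcal O(\sqrt{\log n})$, the analysis in [HS18] allows each iteration to fail with probability $4/\log n$. The local search of [HWYZ22] has failure probability $\mathcal O(1/\log n)$;
- **Larger cardinality.** For $k\in\Omega(\epsilon^{-2}\log\log n)$, [HS17] obtains ratio $1-1/e-\epsilon$ with failure probability at most $1/n$.

The averaging step in [HS18], by contrast, fails with probability only $\exp(-\Omega(n^{1/4}))$. The loss occurs when an average is converted into a single solution by picking the set of largest noisy value. One might hope that a better conversion would make the whole algorithm as reliable as its averages. We show that this is impossible, and that picking the largest noisy value is an asymptotically optimal way to gain confidence when $k$ is small.

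### 1.1 Our Contribution

The results below are for noise with *tail index* $\alpha\ge1$, defined in Section 1.2. Exponential noise has $\alpha=1$. A Gaussian conditioned to be non-negative has $\alpha=2$, however small its variance.

- **A limit on amplification for every $k$.** For fixed $k$ and $\rho\in(0,1)$, every algorithm has failure probability at least $n^{-k(1-\rho)/\rho^\alpha-o(1)}$, even if it reads all $2^n$ noisy values. Under exponential noise, failure probability $n^{-c}$ therefore forces $\rho\le k/(k+c)$. For example, with $k=3$ the ratio $1-1/e$ is missed with probability at least $n^{-1.75}$ for large $n$;
- **The optimal exponent.** A deterministic algorithm matches the exponent $k(1-\rho)/\rho^\alpha$ up to a factor that tends to $1$ as the constant $k$ grows;
- **The optimal exponent with polynomially many queries.** For $\rho<1-1/e$ and at most $n^q$ queries, with $q\ge3$ fixed, the exponent is asymptotically $k(1+\ln(1-\rho))/\rho^\alpha$. At ratio $1-1/e-\epsilon$, for small $\epsilon$ and a sufficiently large constant $k$, the optimal failure probability is thus $n^{-\Theta(\epsilon k)}$;
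- **A transition at $\log\log n$.** For $k$ between a large constant and $o(\log n)$, the optimal failure probability at these ratios is $\exp(-\Theta(k\log n+2^k))$. The threshold $k\approx\log\log n$ of [HS17], which [HS18] removed from the approximation guarantee, is inherent in the failure probability.

### 1.2 Technical Overview

**Definition.** *A distribution $\mathcal D$ on $[0,\infty)$ has **tail index** $\alpha\ge1$ if it has a density $p$ that is continuous and positive on $[0,\infty)$, and $-\ln p(x)=(a+o(1))x^\alpha$ as $x\to\infty$, for some $a>0$.*

This includes every generalized exponential tail distribution of [HS18] with a positive continuous density on $[0,\infty)$. The distribution does not depend on $n$, and we scale it to have mean $1$.

We treat two query models together. Each has a concave decreasing curve $\gamma$. The value $\gamma(z)$ is the ratio guaranteed without noise, by exhaustive or greedy search respectively, when a fraction $z$ of the budget is left unused.

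| Model | $\gamma(z)$ | Admissible $\rho$ | $\theta=\gamma^{-1}(\rho)$ |
|---|---|---|---|
| Unrestricted | $1-z$ | $0<\rho<1$ | $1-\rho$ |
| Polynomial ($n^q$ queries, fixed $q\ge3$) | $1-e^{z-1}$ | $0<\rho<1-1/e$ | $1+\ln(1-\rho)$ |

Thus $\theta k$ is the number of *spare* elements at ratio $\rho$. Let $\delta(n,k,\rho)$ be the infimum of the failure probability over all randomized algorithms in the model.

**Theorem 1.1.** *Fix a distribution of tail index $\alpha\ge1$, a query model, an admissible $\rho$, and $\epsilon>0$. There are constants $k_0,c,C>0$ such that, if $k_0\le k\in o(\log n)$ and $n$ is sufficiently large,*
$$\Big(\frac{\theta}{\rho^\alpha}-\epsilon\Big)k\ln n+c\,2^k\;\le\;\ln\frac1{\delta(n,k,\rho)}\;\le\;\Big(\frac{\theta}{\rho^\alpha}+\epsilon\Big)k\ln n+C\,2^k.$$
*The left inequality is achieved by a deterministic algorithm. In the unrestricted model, the right inequality holds for all $1\le k<n$.*

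Informally, each spare element reduces the failure probability by a factor $n^{1/\rho^\alpha}$.

Our algorithm spends the spare elements first, using the plain greedy algorithm on $\tilde f$. It then completes the solution using averaged values. A failure can occur only if almost every prefix of the greedy sequence received an unusually large multiplier. A union bound over all sequences would lose a factor $n$ per element. We avoid this loss by choosing the average after the sequence is known. Submodularity then shows that only $n^{\mathcal O(1)+o(k)}$ sequences need to be considered.

For the lower bound, we add to a hard instance a bonus that every non-empty set receives. We find a set $S$ that the algorithm is relatively likely to return, and reduce the bonus on subsets of $S$. This changes at most $2^k$ values. By Hölder's inequality the algorithm is still fairly likely to return $S$, which is now a bad solution. The bonus is chosen so that no division of the budget does better than ours.

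Theorem 1.1 concerns queries. In the polynomial model, our algorithm takes quasi-polynomial time when $2^k\in\mathcal O(k\log n)$. A polynomial-time variant achieves the left inequality with $\theta(\rho^{-\alpha}-1)$ in place of $\theta\rho^{-\alpha}$, which is still the optimal order. We do not know whether the optimal constant is achievable in polynomial time.

**Paper organization.** Section 2 introduces the averages we use and proves the counting lemma. Section 3 gives the algorithms and Section 4 the lower bounds. Deferred proofs are in Appendices A–C, and Appendix D discusses further related work.

## 2 Sampled Means and Sound Sets

In Sections 2 and 3 we assume that $2\le k\in o(\log n)$ and that $n$ is sufficiently large. Our algorithms are invariant under scaling, so we normalize $\mathtt{OPT}=1$. By subadditivity, sets of size at most $k+2$ have value at most $2$. We write $S+x=S\cup\{x\}$ and $f_S(x)=f(S+x)-f(S)$. Let
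$$\eta=\frac1{k\ln n},\qquad L=\big\lceil 2^k(k\ln n)^4\big\rceil=n^{o(1)}.$$
A probability is *negligible* if it is $\exp(-\omega(k\ln n+2^k))$.

The sampled mean of [HS18, Appendix B.1] averages over one added element. We also allow averages over pairs from a small pool.

**Definition.** *A **smoothing family** is either the family $\mathcal H_0$ of all singletons, or the family $\mathcal H_X$ of all pairs in a set $X\subseteq N$ of size $L$. The **mean value** and **noisy mean value** of $S$ under a smoothing family $\mathcal H$ are*
$$F_{\mathcal H}(S)=\mathbb E_{H\sim\mathcal H}\big[f(S\cup H)\big],\qquad \tilde F_{\mathcal H}(S)=\mathbb E_{H\sim\mathcal H}\big[\tilde f(S\cup H)\mid H\cap S=\emptyset\big].$$

We write $F_0$ for $F_{\mathcal H_0}$. Each $F_{\mathcal H}$ is monotone and submodular, and $F_{\mathcal H}\ge f$. By diminishing returns, the bias $F_{\mathcal H}-f$ is non-increasing. Equivalently,
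$$f(S)\ge f(T)+F_{\mathcal H}(S)-F_{\mathcal H}(T)\qquad\text{for all }T\subseteq S.\tag{1}$$

A pool supplies about $L^2/2$ independent samples, and there are at most $n^L$ pools. This is why we use pairs: all the means are then accurate simultaneously.

**Lemma 2.1.** *Except with negligible probability, $|\tilde F_{\mathcal H}(S)-F_{\mathcal H}(S)|\le\eta$ for every smoothing family $\mathcal H$ and every $S$ with $|S|\le k$.*

The procedure $\mathrm{COMPLETE}(T,\mathcal H)$ extends $T$ to a set of size $k$. In the unrestricted model it returns the extension that maximizes $\tilde F_{\mathcal H}$. In the polynomial model it adds elements one at a time, each maximizing $\tilde F_{\mathcal H}$.

**Lemma 2.2.** *On the event of Lemma 2.1, for every $\mathcal H$ and every $T$ with $|T|\le k-2$, the set $S=\mathrm{COMPLETE}(T,\mathcal H)$ satisfies*
$$F_{\mathcal H}(S)-F_{\mathcal H}(T)\ge\gamma(|T|/k)\,\big(1-F_{\mathcal H}(T)\big)-2k\eta.$$

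Both proofs are in Appendix A. By (1), the gain in Lemma 2.2 is also a gain in true value. The remaining danger is that $f(T)$ is much smaller than its mean value.

**Definition.** *Fix $\beta,\lambda\in(0,1)$. A set $T$ is **sound** if $f(T)\ge\beta\,(F_{\mathcal H}(T)-2\lambda)$ for some smoothing family $\mathcal H$, and **unsound** otherwise.*

Soundness depends only on $f$, not on the noise. The next lemma shows that there are few unsound sets.

**Lemma 2.3.** *For $t\le k$, at most $(n+1)^{1/\lambda}L^t$ sequences of $t$ distinct elements form an unsound set.*

*Proof.* Let $Z(R)=\{x\in N:f_R(x)\le\lambda\}$. If $Z(T)$ contains a set $X$ of size $L$, then $F_{\mathcal H_X}(T)\le f(T)+2\lambda$, and $T$ is sound. So every unsound $T$ has $|Z(T)|<L$.

Given an unsound $T$ of size $t$, start from $I=\emptyset$ and add elements $x\in T$ with $f_I(x)>\lambda$ for as long as possible. Since $f(I)\le1$, the final set has $|I|\le1/\lambda$. The stopping rule gives $T\subseteq Z(I)$, and submodularity gives $Z(I)\subseteq Z(T)$. There are at most $(n+1)^{1/\lambda}$ choices of $I$. Given $I$, each entry of the sequence lies in $Z(I)$, which has fewer than $L$ elements. □

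## 3 The Insured Greedy for Cardinality Constraints

The first $t$ elements chosen by INSURED-GREEDY serve as insurance against a misleading mean. After choosing them, the algorithm adopts the smoothing family that values them least.

**Algorithm 1** INSURED-GREEDY

> **Input:** budget $k$, number of spare elements $t$
> 1. $T_0\leftarrow\emptyset$
> 2. **for** $i=1,\dots,t$: $\;T_i\leftarrow T_{i-1}+\operatorname{argmax}_{x\notin T_{i-1}}\tilde f(T_{i-1}+x)$
> 3. $\mathcal H\leftarrow$ a smoothing family minimizing $\tilde F_{\mathcal H}(T_t)$
> 4. **return** $\mathrm{COMPLETE}(T_t,\mathcal H)$

Line 3 queries only sets obtained by adding one or two elements to $T_t$. In the polynomial model the algorithm therefore makes $\mathcal O(kn^2)$ queries, which is at most $n^3$. The search in line 3 takes time $n^{\mathcal O(L)}$, which is quasi-polynomial when $2^k\in\mathcal O(k\log n)$.

### 3.1 Analysis for $2^k\in\mathcal O(k\log n)$

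The statements in this subsection hold for all $k\in o(\log n)$, but this is the regime in which we use them. Define $\tau$ by $\Pr[\xi>\tau]=L/n$. The tail assumption gives $-\ln\Pr[\xi>x]=(a+o(1))x^\alpha$, so $a\tau^\alpha=(1+o(1))\ln n$. Hence, for every fixed $y>0$,
$$\Pr[\xi>y\tau]=n^{-y^\alpha+o(1)}.\tag{2}$$

**Claim 3.1.** *Fix $\lambda\in(0,1)$. Except with negligible probability, every $R$ with $|R|<k$ satisfies*
$$\max_{x\notin R}\tilde f(R+x)\ge\tau\,(F_0(R)-\lambda).$$

*Proof.* The values $f(R+x)$, for $x\in N$, lie in $[0,1]$ and have mean $F_0(R)$. So at least $\lambda n$ of them are at least $F_0(R)-\lambda$, and at least $\lambda n/2$ of these have $x\notin R$. The probability that none of the corresponding multipliers exceeds $\tau$ is at most $(1-L/n)^{\lambda n/2}\le e^{-\lambda L/2}$. A union bound over at most $(n+1)^k$ sets $R$ completes the proof. □

We can now prove the main lemma.

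**Lemma 3.2.** *Fix $\beta,\lambda\in(0,1)$ and let $1/\lambda\le t\le k-2$. Up to a negligible term, the probability that $T_t$ is unsound is at most*
$$(n+1)^{1/\lambda}L^t\cdot\Pr[\xi>\tau/\beta]^{\,t-1/\lambda}.$$

*Proof.* Fix a sequence of $t$ distinct elements, with prefixes $\emptyset=R_0\subset\dots\subset R_t$, such that $R_t$ is unsound. In particular $f(R_t)<\beta(F_0(R_t)-2\lambda)$. The function
$$f-\beta F_0=(1-\beta)f-\beta(F_0-f)$$
is non-decreasing, so every prefix inherits this inequality:
$$f(R_i)<\beta\,(F_0(R_i)-2\lambda)\qquad\text{for all }i\le t.\tag{3}$$

Call an index $i\ge1$ *flat* if $F_0(R_i)-F_0(R_{i-1})\le\lambda$. The values $F_0(R_i)$ are non-decreasing and lie in $[0,1]$, so at least $t-1/\lambda$ indices are flat. Which indices are flat does not depend on the noise.

Suppose that the event of Claim 3.1 holds and that the algorithm selects this sequence. For every flat $i$, by (3),
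$$\xi_{R_i}f(R_i)\;\ge\;\tau\,(F_0(R_{i-1})-\lambda)\;\ge\;\tau\,(F_0(R_i)-2\lambda)\;>\;\frac\tau\beta\,f(R_i).$$
The strict inequality forces $f(R_i)>0$ and $\xi_{R_i}>\tau/\beta$. The sets $R_i$ are distinct, so the unconditional probability that all these multipliers exceed $\tau/\beta$ is at most $\Pr[\xi>\tau/\beta]^{t-1/\lambda}$. Summing over the sequences counted in Lemma 2.3 proves the lemma. □

**Theorem 3.3.** *Fix a model, an admissible $\rho$ and $\epsilon>0$. There is a constant $k_0$ such that, for $k_0\le k\in o(\log n)$ and a suitable $t$, INSURED-GREEDY has failure probability at most $n^{-(\theta\rho^{-\alpha}-\epsilon)k}$. If line 3 is replaced by $\mathcal H\leftarrow\mathcal H_0$, the failure probability is at most $n^{-(\theta(\rho^{-\alpha}-1)-\epsilon)k}$.*

*Proof.* Choose $\beta\in(\rho,\gamma(0))$ so close to $\rho$ that $\theta'=\gamma^{-1}(\beta)$ satisfies $\theta'\beta^{-\alpha}\ge\theta\rho^{-\alpha}-\epsilon/2$. Let $\lambda=(\beta-\rho)/4$ and $t=\lfloor\theta'k\rfloor$. Then $\gamma(t/k)\ge\beta$, and $1/\lambda\le t\le k-2$ when $k_0$ is large.

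Suppose that the event of Lemma 2.1 holds and that $T=T_t$ is sound. Let $F$ be the mean value under the family chosen in line 3. Then $F(T)$ is within $2\eta$ of the minimum over all families, so $f(T)\ge\beta(F(T)-2\lambda-2\eta)$. Also $F(T)\le1$. By (1) and Lemma 2.2, the output $S$ satisfies
$$f(S)\ge\beta\,(F(T)-2\lambda-2\eta)+\beta\,(1-F(T))-2k\eta\ge\beta-2\lambda-o(1)>\rho.$$

By Lemma 3.2, (2) and $L=n^{o(1)}$, the failure probability is therefore at most
$$n^{-\theta'\beta^{-\alpha}k+\mathcal O(1)+o(k)}.$$
The $\mathcal O(1)$ term depends only on $\alpha,\beta,\lambda$, so it is at most $\epsilon k/4$ when $k_0$ is large. This proves the first statement.

For the second, call $T$ sound only if the defining inequality holds for $\mathcal H_0$. The argument above is unchanged. So is the proof of Lemma 3.2, except that we bound the number of sequences by $n^t\le n^{\theta k}$. □

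### 3.2 Analysis for $2^k\in\Omega(k\log n)$

Once $2^k$ is large, the subsets of a solution supply enough samples to audit it. Fix any pool $X$ of size $L$, and write $F$ and $\tilde F$ for the means under $\mathcal H_X$. For $|S|=k$ define
$$V(S)=F(S)-2^{-k}\sum_{R\subseteq S}\big(F(R)-f(R)\big).$$
Since $F-f$ is non-increasing, $V(S)\le f(S)$. Let $\tilde V$ be the same expression with $\tilde F$ and $\tilde f$.

**Algorithm 2** AUDITED-GREEDY

> **Input:** budget $k$, constant $r$
> 1. **for** each $T\subseteq X$ of size $2r$: $\;S_T\leftarrow\mathrm{COMPLETE}(T,\mathcal H_X)$
> 2. **return** the set $S_T$ maximizing $\tilde V(S_T)$

In the polynomial model this takes polynomial time and $n^{1+o(1)}$ queries.

**Claim 3.4.** *For fixed $r\ge1$ and $k\ge2r+2$, some $T\subseteq X$ of size $2r$ satisfies $\mathbb E[F(R)-f(R)]\le4/r$, where $R$ is a uniformly random subset of $T$.*

*Proof.* Draw $H_1,\dots,H_{r+1}$ independently from $\mathcal H_X$, and let $U_j=H_1\cup\dots\cup H_j$. For $0\le j\le r$ put
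$$d_j=\mathbb E[F(U_j)-f(U_j)]=\mathbb E[f(U_{j+1})-f(U_j)].$$
The $d_j$ are non-negative and non-increasing, and their sum is at most $1$. Hence $d_j\le1/(j+1)$.

Keep each of the $2r$ entries of $H_1,\dots,H_r$ independently with probability $1/2$, and let $R$ be the set of kept elements. The indices of the pairs kept in full are independent of the pairs themselves, and their number is $J\sim\mathrm{Bin}(r,1/4)$. Thus
$$\mathbb E[F(R)-f(R)]\le\mathbb E\Big[\frac1{J+1}\Big]\le\frac4{r+1}.$$
The $r$ pairs are disjoint with probability $1-o(1)$, and in that case $R$ is a uniform subset of their union. Since $F-f\ge0$, some disjoint outcome has conditional expectation at most $4/r$. □

**Theorem 3.5.** *Fix a model and an admissible $\rho$. There are constants $r,k_0,c_1>0$ such that, for $k_0\le k\in o(\log n)$, AUDITED-GREEDY has failure probability at most $3n^k\exp(-c_12^k)$.*

*Proof.* Let $\lambda=(\gamma(0)-\rho)/5$ and $r=\lceil4/\lambda\rceil$. Take $k_0\ge2r+2$ with $\gamma(2r/k_0)\ge\gamma(0)-\lambda$. By Bernstein's inequality (stated in Appendix A) and a union bound, there is $c_1>0$ such that, except with probability $2n^k\exp(-c_12^k)$,
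$$\Big|2^{-k}\sum_{R\subseteq S}\big(\tilde f(R)-f(R)\big)\Big|\le\lambda\qquad\text{for all }S\text{ of size }k.$$
On this event and that of Lemma 2.1, $|\tilde V-V|\le\lambda+2\eta$ on all sets of size $k$.

Let $T$ be the set from Claim 3.4. Lemma 2.2 gives $F(S_T)\ge\gamma(0)-\lambda-o(1)$. The bias at $R\subseteq S_T$ is at most the bias at $R\cap T$, so $V(S_T)\ge F(S_T)-\lambda$. The output $S$ therefore satisfies
$$f(S)\ge V(S)\ge V(S_T)-2\lambda-4\eta\ge\gamma(0)-4\lambda-o(1)>\rho.\qquad\square$$

*Proof of the left inequality in Theorem 1.1.* Let $A=\theta\rho^{-\alpha}$ and $B=2(A+2)/c_1$. If $2^k\ge Bk\ln n$, Theorem 3.5 gives
$$\ln(1/\delta)\ge c_12^k-k\ln n-\ln3\ge Ak\ln n+\tfrac{c_1}2\,2^k.$$
Otherwise Theorem 3.3, applied with $\epsilon/2$, gives
$$\ln(1/\delta)\ge(A-\epsilon/2)\,k\ln n\ge(A-\epsilon)\,k\ln n+\tfrac{\epsilon}{2B}\,2^k.$$
Using the second statement of Theorem 3.3 instead gives the polynomial-time variant described in Section 1.2. □

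**Constant $k$ and bounded noise.** The polynomial order of the failure probability does not require $k$ to be large. Appendix B shows that, in the unrestricted model, $\delta(n,k,\rho)=n^{-\Theta(1)}$ for every fixed $k\ge2$ and $0<\rho<1-1/k$. This includes $\rho=1-1/e$ for all fixed $k\ge3$.

An unbounded tail, on the other hand, is essential to the lower bound. If $\mathcal D$ has bounded support with supremum $M$, take a constant $\tau\in(\beta M,M)$ in Section 3.1. Claim 3.1 still holds and $\Pr[\xi>\tau/\beta]=0$. For $k\ge k_0$, INSURED-GREEDY then fails with negligible probability.

## 4 Information Theoretic Lower Bounds

Our first lemma says that shrinking a few values by a factor $s$ can do little more than raise the probability of an outcome to the power $s^{-\alpha}$. The proof is in Appendix C.

**Lemma 4.1.** *Fix $\mathcal D$ of tail index $\alpha$, and $\mu,s_0\in(0,1)$. There is a constant $C_0$ with the following property. Let $s\in[s_0,1]$, and let $f,f'$ be non-negative set functions that differ on at most $M$ sets and satisfy $sf\le f'\le f$. Then for every algorithm and every set $S$,*
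$$\Pr_{f'}[\text{output is }S]\ge e^{-C_0M}\cdot\Pr_f[\text{output is }S]^{(1+\mu)/s^\alpha}.$$

The next lemma applies to any instance whose useful elements lie in a small set $K$. Elements from outside $K$ make the output harder to predict, but they cost value.

**Lemma 4.2.** *Fix $\mathcal D$ of tail index $\alpha\ge1$, one of the two curves $\gamma$, an admissible $\rho$, and $\epsilon>0$. There are constants $w,\zeta\in(0,1)$ and $C_1$ such that the following holds for all $1\le k<n$ and $K\subseteq N$.*

*Let $h$ be non-negative, monotone and submodular. Assume that $\max_{|R|\le k}h(R)=1$, and that at least two sets of size $k$ attain this maximum. Suppose that an algorithm, run on*
$$f(R)=w\,\mathbf 1[R\ne\emptyset]+(1-w)\,h(R),$$
*returns with probability at least $2/3$ a set $S$ satisfying*
$$h(S)\le\gamma\big(|S\setminus K|/k\big)+\zeta.\tag{4}$$
*Then its failure probability $\delta$ satisfies*
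$$\ln(1/\delta)\le\big(\theta\rho^{-\alpha}+\epsilon\big)k\ln n+C_1\big(2^k+k\ln(|K|+1)\big).$$

*Proof.* **Choosing the bonus.** Take $\mu\in(0,1)$ so small that $(1+\mu)(1-\mu)^{-2\alpha}\theta\rho^{-\alpha}\le\theta\rho^{-\alpha}+\epsilon$. Define the increasing affine function
$$\sigma(z)=\rho\Big(\mu+(1-\mu)\Big(1+\frac{z/\theta-1}{\alpha}\Big)\Big).$$
Note that $\sigma(\theta)=\rho$. Since $\alpha\ge1$, we have $1+(y-1)/\alpha\ge y^{1/\alpha}$ for $y\ge0$. Hence, for $z\in[0,1]$,
$$\sigma(z)\ge\mu\rho\qquad\text{and}\qquad\sigma(z)\ge(1-\mu)\,\rho\,(z/\theta)^{1/\alpha}.\tag{5}$$

As $\sigma'>0>\gamma'(\theta)$, there is $w\in(0,1)$ with $w\sigma'+(1-w)\gamma'(\theta)=0$. The concave function $w\sigma+(1-w)\gamma$ is then maximized at $\theta$, so
$$w\,\sigma(z)+(1-w)\,\gamma(z)\le\rho\qquad\text{for all }z\in[0,1].$$
Let $\zeta=w\mu^2\rho/2$ and $s_j=(1-\mu)\sigma(j/k)$. If $S$ satisfies (4) and $j=|S\setminus K|$, then
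$$w\,s_j+(1-w)\,h(S)\le\rho-w\mu\,\sigma(j/k)+\zeta<\rho.\tag{6}$$

**Finding a likely output.** The optimum of $f$ is $1$. If the algorithm fails on $f$ with probability at least $1/3$, we are done. By (6), an output that satisfies (4) and has $s_j\ge1$ is a failure on $f$. We may therefore assume that, with probability at least $1/3$, the output satisfies (4) and has $s_j<1$.

There are $k+1$ values of $j$, and at most $n^j(|K|+1)^k$ possible outputs for each. So some set $S$ satisfies (4), has $s_j<1$ for $j=|S\setminus K|$, and has
$$\Pr_f[\text{output is }S]\ge\frac{n^{-j}}G,\qquad\text{where }G=3(k+1)(|K|+1)^k.$$

**Demoting the output.** Define
$$f'(R)=w\,s_j\,\mathbf 1[R\ne\emptyset]+w(1-s_j)\,\mathbf 1[R\not\subseteq S]+(1-w)\,h(R).$$
Both indicators are coverage functions, so $f'$ is monotone and submodular. It depends on the algorithm but not on the noise. It differs from $f$ only on subsets of $S$, and $s_jf\le f'\le f$.

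At least one of the two maximizers of $h$ is not contained in $S$, so the optimum of $f'$ is still $1$. By (6), $f'(S)<\rho$, so returning $S$ on $f'$ is a failure. Lemma 4.1 with $s_0=(1-\mu)\mu\rho$ gives
$$\ln(1/\delta)\le C_02^k+\frac{1+\mu}{s_j^\alpha}\,(j\ln n+\ln G).$$
By (5), $j/s_j^\alpha\le(1-\mu)^{-2\alpha}\theta\rho^{-\alpha}k$ and $s_j\ge s_0$. The lemma follows from the choice of $\mu$. □

The next two theorems prove the right inequality in Theorem 1.1.

**Theorem 4.3.** *Fix $\mathcal D$ of tail index $\alpha\ge1$, $\rho\in(0,1)$ and $\epsilon>0$. There is a constant $C$ such that, for all $1\le k<n$, every algorithm fails on some weighted coverage function with probability at least*
$$n^{-((1-\rho)\rho^{-\alpha}+\epsilon)k}\,e^{-C2^k}.$$

*Proof.* Apply Lemma 4.2 with $\gamma(z)=1-z$, any $K$ of size $k+1$, and $h(R)=|R\cap K|/k$. Every feasible set satisfies (4), and $k\ln(k+2)\in\mathcal O(2^k)$. The functions $f$ and $f'$ in the proof of the lemma are weighted coverage functions. □

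**Theorem 4.4.** *Fix $\mathcal D$ of tail index $\alpha\ge1$, $\rho\in(0,1-1/e)$, and $q,\epsilon>0$. There are constants $k_0,C$ such that, for $k_0\le k\in o(\log n)$ and sufficiently large $n$, every algorithm making at most $n^q$ queries has failure probability at least*
$$n^{-((1+\ln(1-\rho))\rho^{-\alpha}+\epsilon)k}\,e^{-C2^k}.$$

*Proof.* Take $w,\zeta,C_1$ from Lemma 4.2 with $\gamma(z)=1-e^{z-1}$ and $\epsilon/2$. Fix $\nu\in(0,1)$ with $C_1\nu\le\epsilon/2$, and a set $K$ of size $\lfloor n^\nu\rfloor$. Then $C_1k\ln(|K|+1)\le(\epsilon/2)k\ln n+C_12^k$, so it suffices to construct $h$ as in the lemma.

We hide an optimum inside $K$, following Nemhauser and Wolsey [NW78]. Let $\kappa=\zeta/2$, $d=\lfloor\kappa k\rfloor-1$ and $g=1-1/k$, with $k_0\ge2/\kappa$. Define
$$\varphi(i)=\begin{cases}g^i,&0\le i\le d,\\ g^d\,\big(1-(i-d)/k\big),&d\le i\le k.\end{cases}$$
This sequence is non-negative, non-increasing and convex, and $\varphi(i)\le g^i$. For $O\subseteq K$ of size $k$, let
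$$h_O(R)=\min\Big\{1,\ \frac{1-\varphi(|R\cap O|)\,g^{|(R\cap K)\setminus O|}}{1-\kappa}\Big\},\qquad h_*(R)=\min\Big\{1,\ \frac{1-g^{|R\cap K|}}{1-\kappa}\Big\}.$$
The marginals of both numerators are non-negative and non-increasing, and truncation preserves monotone submodularity. Since $\varphi(k-1)\le(d+1)/k\le\kappa$, every set containing $k-1$ elements of $O$ has $h_O=1$. So $h_O$ has at least two maximizers of size $k$.

The two functions agree on $R$ if $|R\cap O|\le d$. They also agree if $|R\cap K|\ge k\ln(1/\kappa)$, since both then equal $1$. Thus, for fixed $R$ and uniformly random $O$,
$$\Pr[h_O(R)\ne h_*(R)]\le\Big(\frac{k^2\ln(1/\kappa)}{|K|}\Big)^{d+1}\le n^{-\nu(d+1)/2}\le n^{-q-1},$$
where the last step holds when $k_0$ is large.

Run the algorithm on the instance built from $h_*$. Its queries and output are independent of $O$, so $h_O$ and $h_*$ agree on all of them with probability at least $2/3$. By averaging, fix an $O$ for which this probability is at least $2/3$. On the event of agreement, the run on the instance built from $h_O$, with the same multipliers and coins, is identical. Its output $S$, with $j=|S\setminus K|$, satisfies
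$$h_O(S)=h_*(S)\le1-g^{k-j}+\kappa\le\gamma(j/k)+\frac1k+\kappa\le\gamma(j/k)+\zeta.$$
Here we used $e^{-i/k}-g^i\le i(e^{-1/k}-g)\le1/k$ for $i\le k$. This is condition (4) for $h=h_O$. □

## A Sampled Means

Since $\alpha\ge1$, the distribution $\mathcal D$ is sub-exponential. Bernstein's inequality [Ver18, Theorem 2.8.2] gives a constant $b=b(\mathcal D)>0$ such that, for independent $\xi_1,\dots,\xi_M\sim\mathcal D$, fixed $v_1,\dots,v_M\in[0,2]$ and $u\in(0,1]$,
$$\Pr\Big[\Big|\frac1M\sum_{i=1}^M(\xi_i-1)v_i\Big|>u\Big]\le2e^{-bu^2M}.\tag{7}$$

*Proof of Lemma 2.1.* Fix $S$ and $\mathcal H$. At most a $2k/L$ fraction of the members of $\mathcal H$ meet $S$. Omitting them changes the noiseless average by at most $4k/L\le\eta/2$. The remaining sets $S\cup H$ are distinct. There are at least $n/2$ of them for $\mathcal H_0$, and at least $L^2/4$ for $\mathcal H_X$. By (7) with $u=\eta/2$ and a union bound, the total error probability is at most
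$$2(n+1)^k\Big(e^{-b\eta^2n/8}+n^Le^{-b\eta^2L^2/16}\Big).$$
This is negligible, because $n\ge L$ and $\eta^2L\ge2^k(k\ln n)^2$. □

*Proof of Lemma 2.2.* Write $F=F_{\mathcal H}$ and $t=|T|$, and let $O$ be an optimal set of size $k$. Then $F(T)\le1\le F(T\cup O)$.

In the unrestricted model, submodularity implies that adding a random $(k-t)$-subset of $O$ to $T$ gains at least $(1-t/k)(1-F(T))$ in expectation. Pad the best such extension to size $k$. Maximizing $\tilde F$ in place of $F$ loses at most $2\eta$.

In the polynomial model, let $\Delta_i$ be $1$ minus the mean value after $i$ additions. If $\Delta_i>0$, some element of $O$ gains at least $\Delta_i/k$, so $\Delta_{i+1}\le(1-1/k)\Delta_i+2\eta$. If $\Delta_i\le0$, the same inequality follows from monotonicity. Hence $\Delta_{k-t}\le e^{t/k-1}\Delta_0+2k\eta$, as required. □

## B Optimization for Constant $k$

The algorithm below is WHP-SM-GREEDY of [HS18], modified so that its two stages query different sets.

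**Theorem B.1.** *Fix $\mathcal D$ of tail index $\alpha\ge1$, $k\ge2$ and $0<\rho<1-1/k$. There is a randomized algorithm with running time $n^{\mathcal O(k)}$ and failure probability $n^{-\Omega(1)}$. By Theorem 4.3, $\delta(n,k,\rho)=n^{-\Theta(1)}$ in the unrestricted model.*

*Proof.* Choose a uniformly random $W\subseteq N$ of size $L$. Among the $(k-1)$-subsets of $N\setminus W$, let $A$ maximize the estimate $\frac1L\sum_{x\in W}\tilde f(A+x)$. Return the set $A+x$ of largest noisy value with $x\notin A\cup W$.

Normalize $\mathtt{OPT}=1$, and let $\lambda=(1-1/k-\rho)/4$. By Hoeffding's inequality for sampling without replacement [Hoe63], the mean of $L$ samples from a population in $[0,1]$ deviates from the population mean by more than $\lambda/2$ with probability at most $2e^{-\lambda^2L/2}$. Together with (7), this shows that all estimates are within $\lambda$ of the corresponding values of $F_0$, except with negligible probability.

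Some $(k-1)$-subset of an optimal solution has value at least $1-1/k$, and $W$ misses it except with probability $kL/n$. On these events $F_0(A)\ge1-1/k-2\lambda$.

The proof of Claim 3.1 is unchanged if we also exclude $x\in W$, since $L\in o(n)$. So, except with negligible probability, the output has noisy value at least $\tau(1-1/k-3\lambda)=\tau(\rho+\lambda)$. A failure then requires a second-stage multiplier larger than $y\tau$, where $y=1+\lambda/\rho$.

Every first-stage query meets $W$ and no second-stage query does. Conditioned on $W$ and $A$, the second-stage multipliers therefore still have distribution $\mathcal D$. By (2), one of them exceeds $y\tau$ with probability at most $n^{1-y^\alpha+o(1)}=n^{-\Omega(1)}$. □

## C The Change of Measure

*Proof of Lemma 4.1.* Let $P$ and $P'$ be the joint laws of the algorithm's coins and the entire table of noisy values, under $f$ and $f'$ respectively. Let $\Lambda=dP/dP'$ and $\ell=(1+\mu)/s^\alpha>1$. For any event $E$, Hölder's inequality gives
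$$P(E)^\ell\le P'(E)\,\Big(\mathbb E_{P'}\big[\Lambda^{\ell/(\ell-1)}\big]\Big)^{\ell-1}=P'(E)\,\Big(\mathbb E_P\big[\Lambda^{1/(\ell-1)}\big]\Big)^{\ell-1}.$$

By independence, the last expectation is a product with one factor for each changed set. If $f'(R)=vf(R)$ with $v\in[s,1)$ and $f(R)>0$, the factor is
$$I(v)=\int_0^\infty p(x)\Big(\frac{v\,p(x)}{p(x/v)}\Big)^{1/(\ell-1)}dx.$$

Let $\kappa=\mu/(4+2\mu)$. By the tail assumption, continuity and positivity, there is $B\ge1$ such that
$$B^{-1}e^{-(1+\kappa)ax^\alpha}\le p(x)\le B\,e^{-(1-\kappa)ax^\alpha}\qquad\text{for all }x\ge0.$$
The integrand of $I(v)$ is therefore at most
$$B^{(\ell+1)/(\ell-1)}\exp\Big(-ax^\alpha\,\frac{\ell(1-\kappa)-(1+\kappa)s^{-\alpha}}{\ell-1}\Big).$$
The numerator in the exponent equals $s^{-\alpha}\mu/2$, which is at least $\mu/2$. Moreover $\mu\le\ell-1\le2s_0^{-\alpha}$. Hence $I(v)^{\ell-1}\le e^{C_0}$ for a constant $C_0\ge0$ depending only on $\mathcal D$, $\mu$ and $s_0$. Multiplying over the changed sets gives $P(E)^\ell\le e^{C_0M}P'(E)$. □

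## D More Related Work

The persistent noise model and the use of smoothing are due to [HS17]. Later work reduced the query complexity [HWYZ22] and extended the guarantees to non-monotone objectives and to matroids of large rank [BCF+25]. The impossibility results for i.i.d. noise in [HS17, HS18] limit the approximation ratio, to about $(2k-1)/2k$. We are not aware of an earlier lower bound on the failure probability at ratios that are achievable.

High probability guarantees have also been studied for stochastic greedy algorithms [HS17b] and for continuous submodular maximization with stochastic gradients [BGZM23]. Van Parys [vP26] determines an optimal failure exponent for stochastic subgradient methods, also by a change of measure. In the last two settings each query receives fresh noise, so more queries give more confidence. Theorem 4.3 holds even when every set is queried.

### D.1 Comparison with previous work

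Several of our ingredients come from earlier work:

- Sampled means, and the idea of selecting a set by an extreme noisy value, are from [HS17, HS18]. Averaging over all subsets of a set appears in [HS17].
- The hidden optimum in Theorem 4.4 follows [NW78].
- The Hölder step in Lemma 4.1 is the standard comparison of probabilities through Rényi divergence; see [AM15].
- The proof of Lemma 2.3 is a fingerprint argument in the spirit of [KW82].

The algorithm of [HS18] averages first and takes an extreme value second, and for small $k$ its analysis needs every iteration to succeed. The failure probabilities of the iterations therefore add. INSURED-GREEDY takes the extreme values first and chooses the average afterwards. Apart from negligible events, it fails only when almost all of its extreme values are misleading at once, so these probabilities multiply.
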